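# A Short Proof of the Characterization of Formal Explanations for LTLf

Claude

*Autonomous unpublished manuscript*

## Abstract

Abductive explanations (AXps) and contrastive explanations (CXps) describe why a trace violates or satisfies a formula of Linear Temporal Logic over Finite Traces (LTLf). Fionda, Ielo, and Ricca recently characterized them for changes that preserve the length of the trace: they agree with classifier-based explanations, CXps are the minimal temporal causes, and AXps and CXps are each other's minimal hitting sets. We give a short, self-contained proof of this result. Describing every trace by the literals it flips puts the trace-based and classifier-based definitions into one normal form, and each of the three statements then takes a few lines. The same form gives the complexity of the four associated checking problems, with a single formula providing all the lower bounds.

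## Introduction

LTLf (De Giacomo and Vardi 2013) is a standard language for requirements on finite executions, such as plans and business processes. Evaluating a formula on a trace gives a verdict, but it does not show which observations account for the verdict.

Consider the requirement $\mathsf G(\mathit{alarm}\to\mathsf X\,\mathit{stop})$ and a two-step trace in which an alarm is raised and then nothing happens. The alarm and the missing stop together force a violation, so they form an *abductive explanation* (AXp). Changing either one can restore compliance, so each is a *contrastive explanation* (CXp).

Fionda, Ielo, and Ricca (2026), henceforth FIR, define these notions directly on traces of a given length. Their main result, stated in their Propositions 2–4 and Corollaries 1–2, has three parts:

1. Trace-based explanations, weak or minimal, are the explanations of the classifier induced by the formula.
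2. CXps are the minimal causes of Meng and Alrajeh (2025), for interventions that preserve length.
3. AXps are the minimal hitting sets of the CXps, and conversely.

Their proof goes through five equivalences, each argued in two directions. It takes the duality from Ignatiev et al. (2020), who in turn rely on Reiter (1987). FIR also determine the complexity of checking explanations. They use three reductions, one of which starts from the DP-hardness of minimal unsatisfiability (Papadimitriou and Wolfe 1988).

We work instead with one family of sets. Call a set of literals a *repair* if flipping exactly those literals turns the trace into a model. Our contribution is a simpler proof in three steps: *(i)* one substitution shows that, in both formulations, weak AXps are the sets that meet every repair and weak CXps are the sets that contain one; *(ii)* the three parts of the main result follow with no external theorem; *(iii)* one formula gives all four lower bounds, using only the Cook–Levin theorem. The Answer Set Programming implementation and the experiments of FIR are outside our scope.

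## Related Work

**Formal Explanations.** AXps originate with Shih, Choi, and Darwiche (2018) and Ignatiev, Narodytska, and Marques-Silva (2019). CXps and the duality are due to Ignatiev et al. (2020). A recent tutorial (*Explainable AI 2016 to 2026*, §6.1) shows directly that AXps are the minimal hitting sets of CXps, by shrinking the set of coordinates that a counterexample changes. The first half of our duality proof is that argument. The second half is the classical complementation argument for blocking families (Edmonds and Fulkerson 1970). Hitting the sets on which differently classified objects disagree is also the idea behind discernibility matrices (Skowron and Rauszer 1992).

**Temporal Causality.** We use the causes of Meng and Alrajeh (2025) as FIR formulate them. Lemma 1 of FIR already describes compatible traces by flips, but it is used there only for causes, after the classifier equivalence and the duality have been obtained separately. Our simplification comes from making this description the starting point for all three parts. For classifiers, Darwiche and Ji (2022) observe that negating all variables of a CXp changes the decision when those variables are binary. Frenkel and Rutman Moshe (2026) study infinite traces, where minimal sufficient reasons need not exist.

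**Complexity of Minimality.** Recognizing prime implicants of propositional formulas is DP-complete (Goldsmith, Hagen, and Mundhenk 2008), and recognizing minimal models is coNP-complete (Cadoli 1992). Our reduction combines two standard devices for such problems, a fresh selector variable and a planted all-true model. It does not invoke either theorem.

## Linear Temporal Logic on Finite Traces

Formulas over a finite alphabet $\mathcal A$ are built from atoms $a\in\mathcal A$ using $\lnot$, $\land$, $\mathsf X$ and $\mathsf U$, with the usual abbreviations. A trace of length $n\ge1$ is a sequence $\tau(0),\dots,\tau(n-1)$ of subsets of $\mathcal A$. The Boolean connectives have their usual meaning, and at position $i$:

- $a$ holds if $a\in\tau(i)$;
- $\mathsf X\varphi$ holds if $i+1<n$ and $\varphi$ holds at $i+1$;
- $\varphi\,\mathsf U\,\psi$ holds if $\psi$ holds at some $k$ with $i\le k<n$, and $\varphi$ holds at $i,\dots,k-1$.

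We write $\tau\models\varphi$ if $\varphi$ holds at position $0$. This can be decided in polynomial time by tabulating the value of every subformula at every position.

## Formal Explanations

Let $f$ be a classifier on *instances*, that is, assignments to a finite set $\mathcal F$ of features. Write $\beta\equiv_S\alpha$ if the instances $\alpha$ and $\beta$ agree on $S\subseteq\mathcal F$. Throughout, "minimal" refers to set inclusion.

**Definition 1 (Classifier-based explanations).** Given an instance $\alpha$, a set $S\subseteq\mathcal F$ is

- a *weak AXp* (WAXp) if no $\beta\equiv_S\alpha$ has $f(\beta)\ne f(\alpha)$;
- a *weak CXp* (WCXp) if some $\beta\equiv_{\mathcal F\setminus S}\alpha$ has $f(\beta)\ne f(\alpha)$.

An *AXp* is a minimal WAXp, and a *CXp* is a minimal WCXp.

A *hitting set* of a family of sets is a set that meets every member of the family.

## AXp and CXp for LTLf

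Fix a formula $\varphi$ and a trace $\pi$ of length $n$ with $\pi\not\models\varphi$. As in FIR, all traces under consideration have length $n$, and satisfaction is explained by replacing $\varphi$ with $\lnot\varphi$.

**Notation.** The variable $a_i$ stands for "$a$ holds at position $i$". For a trace $\tau$, let $\mathsf L(\tau)$ contain $a_i$ when $a\in\tau(i)$, and $\lnot a_i$ otherwise. Put $L=\mathsf L(\pi)$. For $E\subseteq L$, the traces *compatible* with $\pi$ on $E$ form the set
$$\mathsf{Comp}_\pi(E)=\{\tau : E\subseteq\mathsf L(\tau)\}.$$

**Definition 2 (Trace-based explanations).** A set $E\subseteq L$ is

- a *WAXp* if no trace in $\mathsf{Comp}_\pi(E)$ satisfies $\varphi$;
- a *WCXp* if some trace in $\mathsf{Comp}_\pi(L\setminus E)$ satisfies $\varphi$.

Again, AXps and CXps are the minimal WAXps and WCXps.

**Definition 3 (Repair).** For $R\subseteq L$, let $\pi^R$ be the trace obtained from $\pi$ by flipping exactly the literals in $R$. We call $R$ a *repair* if $\pi^R\models\varphi$.

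**Example 1.** Let $\varphi=\mathsf G(\mathit{alarm}\to\mathsf X\,\mathit{stop})$ and $\pi=\{\mathit{alarm}\}\{\}$. A set is a repair exactly when it contains $\mathit{alarm}_0$ or $\lnot\mathit{stop}_1$ and omits $\lnot\mathit{alarm}_1$, since an alarm at the last position cannot be answered. Thus $\{\mathit{alarm}_0,\lnot\mathit{alarm}_1\}$ is a WCXp but not a repair.

## Equivalence to Classifier Explanations

The classifier $f_\varphi$ has the variables $a_i$ as its Boolean features. Each instance is the truth assignment $\alpha_\tau$ of a unique trace $\tau$, and $f_\varphi(\alpha_\tau)$ is $1$ if $\tau\models\varphi$ and $0$ otherwise. The instance to be explained is $\alpha_\pi$, which has class $0$.

Since $L$ contains exactly one literal on each variable, we name each feature by its literal in $L$. This renaming is the map $\mathsf{lit}_\pi$ of FIR. Explanations of both kinds are now subsets of $L$.

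**Proposition 1 (Normal form).** *In both the trace-based and the classifier-based sense, every $E\subseteq L$ satisfies*
$$E\text{ is a WAXp}\iff E\text{ meets every repair},\tag{1}$$
$$E\text{ is a WCXp}\iff E\text{ contains a repair}.\tag{2}$$

*Proof.* Every trace $\tau$ has the form $\pi^R$, with $R=L\setminus\mathsf L(\tau)$, so we may quantify over $R\subseteq L$ in place of traces or instances. The conditions $\pi^R\in\mathsf{Comp}_\pi(E)$ and $\alpha_{\pi^R}\equiv_E\alpha_\pi$ both say that no literal of $E$ is flipped, that is, $R\cap E=\emptyset$. The conditions $\pi^R\models\varphi$ and $f_\varphi(\alpha_{\pi^R})\neq0$ both say that $R$ is a repair. Hence, under either definition, $E$ is a WAXp iff no repair is disjoint from $E$, and a WCXp iff some repair is disjoint from $L\setminus E$. ∎

The two formulations thus have the same weak explanations, and therefore the same minimal ones. This is the first part of the main result.

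**Corollary 1 (Equivalence).** *A set $S$ of features is a WAXp (respectively WCXp, AXp, CXp) for $f_\varphi$ at $\alpha_\pi$ if and only if $\mathsf{lit}_\pi(S)$ is one for $(\pi,\varphi)$.*

## Relationship with Temporal Causality

**Definition 4 (Minimal cause).** A set $C\subseteq L$ is a *minimal cause* of the violation if $\pi^C\models\varphi$ and $\pi^{C'}\not\models\varphi$ for all $C'\subsetneq C$. In other words, $C$ is a minimal repair.

**Corollary 2 (Causes).** *The CXps for $(\pi,\varphi)$ are exactly the minimal causes.*

*Proof.* By (2), $C$ is a CXp iff it contains a repair and none of its proper subsets is a repair. This says that $C$ is itself a minimal repair. ∎

**Corollary 3 (Duality).** *The AXps for $(\pi,\varphi)$ are exactly the minimal hitting sets of the CXps, and the CXps are exactly the minimal hitting sets of the AXps.*

*Proof.* Since $L$ is finite, every repair contains a minimal repair. So by (1) and Corollary 2,
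$$E\text{ is a WAXp}\iff E\text{ meets every CXp}.$$
Likewise every WAXp contains an AXp, and by (1) every superset of an AXp in $L$ is a WAXp. Starting from Definition 2, we get
$$\begin{aligned}E\text{ is a WCXp}&\iff L\setminus E\text{ is not a WAXp}\\&\iff L\setminus E\text{ contains no AXp}\\&\iff E\text{ meets every AXp}.\end{aligned}$$
Take the minimal sets $E$ in both displays. ∎

This completes the proof of the main result. It includes the case in which $\varphi$ has no model of length $n$: there are then no repairs and no CXps, and $\emptyset$ is the only AXp.

## Complexity

The checking problems take as input an alphabet, a formula $\varphi$, a trace $\pi\not\models\varphi$ and a set $E\subseteq\mathsf L(\pi)$.

DP is the class of intersections of an NP language with a coNP language. We use the Cook–Levin theorem: propositional satisfiability is NP-complete under polynomial-time many-one reductions. Applying it to the NP language and to the complement of the coNP language shows that SAT–UNSAT is DP-hard (Papadimitriou and Yannakakis 1984). This problem asks, for two propositional formulas $\psi$ and $\chi$, whether $\psi$ is satisfiable and $\chi$ is unsatisfiable.

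**Proposition 2.** *Checking whether $E$ is a WCXp is NP-complete. Checking whether it is a WAXp, or a CXp, is coNP-complete. Checking whether it is an AXp is DP-complete. With the alphabet part of the input, the lower bounds hold for traces of length one.*

*Proof.* [Membership.] Whether a given set is a repair can be tested in polynomial time.

- By (2), a repair inside $E$ certifies that $E$ is a WCXp.
- By (1), a repair disjoint from $E$ certifies that $E$ is not a WAXp.
- By Corollary 2, $E$ is a CXp iff it is a repair and no proper subset is one. This is a coNP condition.
- By (1), $E$ is an AXp iff it is a WAXp and, for each $e\in E$, some repair is disjoint from $E\setminus\{e\}$. The first condition is in coNP and the second is in NP.

[Hardness.] Let $\psi$ and $\chi$ be propositional formulas over a set $V$ of variables, and let $p,q\notin V$. Take $\mathcal A=V\cup\{p,q\}$, let $\pi$ consist of one empty state, and put
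$$\varphi=q\land\bigl(\chi\lor(p\land\psi)\bigr).$$
The conjunct $q$ ensures that $\pi\not\models\varphi$. Name each literal $\lnot a_0\in L$ by its atom $a$. Then $L=\mathcal A$, and the repairs are the models of $\varphi$, written as sets of true atoms. Setting $p$ to false reduces $\varphi$ to $q\land\chi$, so
$$\text{some repair omits }p\iff\chi\text{ is satisfiable}.\tag{3}$$

- *WCXp.* By (2) and (3), $\mathcal A\setminus\{p\}$ is a WCXp iff $\chi$ is satisfiable.
- *WAXp.* By (1) and (3), $\{p\}$ is a WAXp iff $\chi$ is unsatisfiable.
- *AXp.* The set $\{p\}$ is an AXp iff it is a WAXp and $\emptyset$ is not, that is, iff $\chi$ is unsatisfiable and some repair exists. For unsatisfiable $\chi$, the formula $\varphi$ is equivalent to $q\land p\land\psi$. So $\{p\}$ is an AXp iff $\chi$ is unsatisfiable and $\psi$ is satisfiable.
- *CXp.* Choose $\psi=\bigwedge_{v\in V}v$, so that $\mathcal A$ is a repair. If $\chi$ is unsatisfiable, it is the only repair. Otherwise (3) gives a smaller one. By Corollary 2, $\mathcal A$ is a CXp iff $\chi$ is unsatisfiable. ∎

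The lower bounds also hold over a one-letter alphabet $\{a\}$ if the trace length is unbounded. Number the atoms above $0,\dots,m-1$, replace atom $j$ by $\mathsf X^j a$, and let $\pi$ consist of $m$ empty states. The repairs are unchanged up to renaming.

## Conclusion

For traces of a given length, explanations are determined by repairs: CXps are the minimal repairs, and AXps are the minimal sets meeting every repair. Establishing this description first replaces the separate arguments for classifiers, causes and duality with one substitution and three short deductions. It also allows one formula to replace the three hardness reductions, with no appeal to the hardness of minimal unsatisfiability.
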